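# From Inexact Cauchy Steps to Global Minimizers in Nonsmooth Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Method iR2N of Allaire, Le Digabel and Orban accepts an inexact proximal step if it does not increase the proximal model and its norm is at least a fraction $\kappa$ of that of an exact step. Such a step may be almost orthogonal to the exact one and may achieve an arbitrarily small part of the optimal decrease. We show that the condition is nevertheless computationally equivalent to exact evaluation. If the proximal objective is Hölder continuous on a bounded level set, then $O(\kappa^{-2}\log^2(1/\epsilon))$ such steps produce a *global* $\epsilon$-minimizer of the proximal problem. No convexity is needed, and the regularizer may be the indicator of any closed set. The bound does not involve the dimension, and the method uses neither function values nor the value of $\kappa$. A variant of the result covers the $\ell_0$ pseudo-norm and the rank. We prove a matching lower bound, including the square of the logarithm, that already holds for convex quadratic regularizers and extends to randomized methods. Thus, in this model, nonconvexity costs only a constant factor. It follows that NP-hardness of a proximal operator passes to the inexactness condition. We also show that the Kurdyka–Łojasiewicz property does not make the steps of iR2N summable.

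## 1 Introduction

We study the proximal problem

$$
\underset{u\in\mathbb R^n}{\text{minimize}}\quad \Phi(u):=h(u)+g_0^T(u-x_0)+\tfrac12\alpha_0\|u-x_0\|^2, \tag{1}
$$

where $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous (lsc), $x_0\in\operatorname{dom}h$, and $\alpha_0\ge0$. For $\alpha_0=\nu^{-1}$, its global minimizers form the set $\operatorname{prox}_{\nu h}(x_0-\nu g_0)$. Proximal methods for minimizing $f+h$, with $f$ smooth, meet one such problem at each iteration. When $h$ is nonconvex and no closed form is known, each iteration therefore contains a global optimization problem.

Allaire, Le Digabel and Orban [1] propose to relax that requirement. Their method iR2N only needs a step that does not increase $\Phi$ and whose norm is at least $\kappa$ times that of a shortest exact step, where $\kappa\in(0,1]$ is arbitrary. We call such a step *admissible*. They prove an $O(\epsilon^{-2})$ bound for reaching approximate stationarity, and observe that their norm condition demands less than the classical criteria. This raises the question whether admissible steps are really easier to compute than exact ones.

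We answer it by determining how many admissible steps one exact evaluation is worth. Suppose that $\Phi$ is $L$-Lipschitz on its initial level set, and that this set has diameter at most $D$. For small $\epsilon$, and with no restriction on the dimension, the worst-case number of admissible steps needed to solve (1) *globally* to accuracy $\epsilon$ is

$$
\Theta\!\left(\kappa^{-2}\log^2\frac{LD}{\epsilon}\right). \tag{2}
$$

The upper bound (Theorem 1) holds without convexity, and is attained by the inexact proximal-gradient method with a periodic schedule of step lengths. The lower bound (Theorems 3 and 4) holds for convex quadratic $h$.

The result has two uses. First, any procedure that returns admissible steps, even with only a fixed positive probability, yields a high-accuracy global solver for (1). Second, admissible steps cannot be computed in polynomial time for a regularizer whose proximal problem is NP-hard, unless P = NP. Theorem 5 makes the latter statement precise.

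### Related Research

Classical notions of inexactness prescribe a tolerance that tends to zero. Rockafellar [16] bounds the distance to the proximal point, and Salzo and Villa [17] and Schmidt et al. [18] study accelerated methods under related conditions. For nonconvex $h$, Gu et al. [11] bound the error in the value of (1). Lauga and Vaiter [12] compare several such notions. Other authors give up global information and only require a stationary point of (1) [4, 6]. Garber [9] gives upper and lower bounds for a different weak proximal oracle in convex optimization. We are not aware of a result that recovers global minimizers from the condition of [1], or of a lower bound for that task.

The nearest analogue is the equivalence of augmentation and optimization in integer programming, due to Schulz, Weismantel and Ziegler [20] for 0/1 programs, and the geometric scaling method of Schulz and Weismantel [19]. Those methods also call an improvement procedure on modified objectives, but they rely on integrality.

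Several of our tools are borrowed. The optimality gap is an integral, over the regularization parameter, of squared proximal step lengths; see Ambrosio et al. [3, Section 3.1]. That identity suggests visiting all scales. Recentered subproblems with geometrically growing regularization are used in stochastic convex optimization by Allen-Zhu [2], Feldman et al. [8] and Davis et al. [7], and the telescoping in Lemma 2 is of the same type as in [7, 8]. There, the error terms are made small by solving convex subproblems accurately. Here they need not be small, and we charge them to the decrease of $\Phi$ instead. The lower bound uses the resisting oracle of Nemirovski and Yudin [14], the tridiagonal quadratic of Nesterov [15], and random rotations as in Woodworth and Srebro [21]. Its new ingredient is a superposition of many scales in which one admissible step discloses a significant amount about only a few of them.

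### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2:=v^THv$ for positive definite $H$, and $\Pi_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. An *$\epsilon$-minimizer* of a function is a point at which its value is within $\epsilon$ of its global infimum.

## 2 Background

### 2.1 Models

A *query* is a triple $(x,g,\alpha)$ with $x\in\operatorname{dom}h$, $g\in\mathbb R^n$ and $\alpha>0$. It defines the first-order model with step length $\alpha^{-1}$,

$$
m(s;x,g,\alpha):=g^Ts+\tfrac12\alpha\|s\|^2+h(x+s)-h(x). \tag{3}
$$

We write $m(s)$ when the query is clear. Global minimizers of $m$ are the *exact steps*.

**Definition 1.** Let $\kappa\in(0,1]$ and $\delta\ge0$. A step $s$ is *$(\kappa,\delta)$-admissible* for a query if

$$
m(s)\le0\qquad\text{and}\qquad\|s\|\ge\kappa\|s^*\|\ \text{ for some $\delta$-minimizer $s^*$ of $m$.}
$$

It is *$\kappa$-admissible* if this holds with $\delta=0$. A *call* submits a query and receives such a step.

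For $\delta=0$, these are the requirements that [1, inequality (15) and Assumption 6] places on an inexact Cauchy step, with $\kappa=\kappa_s$ and the model $\psi(s;x)=h(x+s)$. Allowing $\delta>0$ weakens the condition and accommodates finite precision.

For $x\in\operatorname{dom}h$ and $\mu>0$, expanding the square in (1) gives

$$
\Phi(x+s)-\Phi(x)+\tfrac12\mu\|s\|^2=m\big(s;\,x,\;g_0+\alpha_0(x-x_0),\;\alpha_0+\mu\big). \tag{4}
$$

We call the query in (4) the *$\mu$-query at $x$*. It is the subproblem of the proximal-gradient method for (1) with step length $1/(\alpha_0+\mu)$.

### 2.2 The Inexact Proximal-Gradient Method

With a fixed step length, admissible steps can be much worse than exact ones. In [1, Section 7], the Cauchy steps are shown to be square summable, and summability is linked to the Kurdyka–Łojasiewicz property. That property is not sufficient.

**Proposition 1.** *Let $f=0$ and $h(a,b)=|a|$ on $\mathbb R^2$. There is a run of iR2N with $\kappa_s=1$ and exact evaluations of $f$ and $\nabla f$ in which the objective is $\Omega(1/k)$, the step norms are not summable, and the iterates are bounded but do not converge.*

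*Proof.* Take zero model Hessians, a constant step length $\nu$, and the inexact Cauchy step as the step. At $(a_k,b_k)$ with $0<a_k\le\nu/2$, the exact step is $(-a_k,0)$. The step $s_k=(-a_k^2/\nu,\pm a_k)$ is longer, and

$$
m(s_k)=\frac{a_k^2}{2\nu}\left(\frac{a_k^2}{\nu^2}-1\right)\le0.
$$

Achieved and predicted decrease coincide. Hence every iteration is very successful, and iR2N may keep $\nu$ unchanged.

Start from $(\nu/2,0)$. Then $\nu/a_{k+1}-\nu/a_k=(1-a_k/\nu)^{-1}\in[1,2]$, so $\nu/(2k+2)\le a_k\le\nu/(k+2)$. In particular, $\sum_ka_k=\infty$. Use the positive sign until $b_k\ge1$, then the negative sign until $b_k\le-1$, and so on. ∎

The objective in Proposition 1 is convex and polyhedral, and a single exact step would minimize it.

## 3 Algorithm and Convergence Analysis

In Proposition 1, the decrease available at $(a_k,b_k)$ is $a_k$, whereas an admissible step need only deliver a decrease of order $a_k^2/\nu$. A step length of order $a_k$ would force a fixed fraction of the available decrease. In general, the right scale is unknown and changes after each step. Our method passes through all scales, from coarse to fine, and then starts again.

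The constants $D$, $L$ and $\beta$ below are those of Section 3.1. Given $\epsilon>0$, we set

$$
\Lambda:=LD^\beta/\epsilon,
$$

and we assume that $\Lambda\ge2$.

> **Algorithm 1**
>
> 1. Set $\mu_0:=\epsilon/(4D^2)$, $J:=\lceil(1+2/\beta)\log_2(8\Lambda)\rceil$, and $\mu_j:=2^j\mu_0$.
> 2. For $k=0,1,\dots$, perform the following *sweep*:
>    - set $z_0:=x_k$;
>    - for $j=0,\dots,J-1$, obtain a step $s_j$ for the $\mu_j$-query at $z_j$, and set $z_{j+1}:=z_j+s_j$;
>    - set $x_{k+1}:=z_J$.

Every step is accepted. The algorithm does not evaluate $h$ and does not use $\kappa$.

### 3.1 Assumptions

**Assumption 1.** The level set $\mathcal L:=\{u\mid\Phi(u)\le\Phi(x_0)\}$ has diameter at most $D$, where $0<D<\infty$.

Assumption 1 holds, for instance, when $h$ is bounded below and $\alpha_0>0$, or when $\operatorname{dom}h$ is bounded. Since $\Phi$ is lsc, it then attains its minimum $\Phi^*$. We write $\Delta_k:=\Phi(x_k)-\Phi^*$.

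The next assumption asks for Hölder continuity on $\mathcal L$, up to jumps of finitely many sizes.

**Assumption 2.** There are $L>0$, $\beta\in(0,1]$ and a finite set $\mathcal C\subset[0,\infty)$ containing $0$ such that $\Delta_0\le LD^\beta$ and

$$
\operatorname{dist}\big(|\Phi(u)-\Phi(v)|,\ \mathcal C\big)\le L\|u-v\|^\beta\qquad\text{for all }u,v\in\mathcal L.
$$

The bound on $\Delta_0$ is automatic if $\mathcal C=\{0\}$, and can otherwise be ensured by increasing $L$. Under Assumption 1, we may take

- $\mathcal C=\{0\}$ and $\beta=1$ for a locally Lipschitz function plus the indicator of any closed set, which covers the three regularizers of [1, Section 4];
- $\mathcal C=\{0\}$ and $\beta=p$ for $\|Au-b\|_p^p$ with $0<p<1$;
- $\mathcal C=\{0,\lambda,\dots,n\lambda\}$ and $\beta=1$ for $\lambda\|u\|_0$ and for $\lambda$ times the rank.

**Assumption 3.** Each step in Algorithm 1 is $(\kappa,\delta)$-admissible, with $0\le\delta\le\epsilon/(4J)$.

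### 3.2 Convergence Analysis

For $x\in\mathcal L$ and $\mu>0$, consider the Moreau envelope

$$
E(x,\mu):=\min_u\ \Phi(u)+\tfrac12\mu\|u-x\|^2.
$$

The minimum is attained, and every minimizer $u$ satisfies $\Phi(u)\le\Phi(x)$. The envelope is close to $\Phi^*$ for small $\mu$ and, if $\Phi$ is continuous on $\mathcal L$, close to $\Phi(x)$ for large $\mu$. Our first result says that it can only rise during a sweep if $\Phi$ falls in proportion.

**Lemma 1.** *Let Assumption 1 hold, let $x\in\mathcal L$, and let $s$ be $(\kappa,\delta)$-admissible for the $\mu$-query at $x$. Then $\Phi(x+s)\le\Phi(x)$ and*

$$
E(x+s,2\mu)\le E(x,\mu)+7\kappa^{-2}\big(\Phi(x)-\Phi(x+s)\big)+\delta.
$$

*Proof.* By (4), the inequality $m(s)\le0$ reads

$$
\tfrac12\mu\|s\|^2\le\Phi(x)-\Phi(x+s). \tag{5}
$$

Let $s^*$ be as in Definition 1, and set $r:=\|s^*\|$. Again by (4), $\Phi(x+s^*)+\frac12\mu r^2\le E(x,\mu)+\delta$. We use $x+s^*$ as a trial point in $E(x+s,2\mu)$ and obtain

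$$
\begin{aligned}
E(x+s,2\mu)&\le\Phi(x+s^*)+\mu(r+\|s\|)^2\\
&\le E(x,\mu)+\delta+\tfrac12\mu\big(r^2+4r\|s\|+2\|s\|^2\big).
\end{aligned} \tag{6}
$$

Because $r\le\|s\|/\kappa$ and $\kappa\le1$, the last parenthesis is at most $7\kappa^{-2}\|s\|^2$. We conclude with (5). ∎

Summing over a sweep relates its last point to the global minimum.

**Lemma 2.** *Let Assumptions 1 to 3 hold. For each $k$, there is $u\in\mathcal L$ such that $\Phi(u)\le\Phi(x_{k+1})$,*

$$
L\|u-x_{k+1}\|^\beta\le\epsilon/8,\qquad\text{and}\qquad\Phi(u)-\Phi^*\le\tfrac38\epsilon+7\kappa^{-2}(\Delta_k-\Delta_{k+1}).
$$

*Proof.* By Lemma 1, all iterates lie in $\mathcal L$. A global minimizer of $\Phi$, used as a trial point, gives

$$
E(z_0,\mu_0)\le\Phi^*+\tfrac12\mu_0D^2=\Phi^*+\epsilon/8.
$$

Let $u$ attain $E(z_J,\mu_J)$. Applying Lemma 1 to the $J$ steps of the sweep, we get

$$
\Phi(u)\le E(z_J,\mu_J)\le\Phi^*+\epsilon/8+J\delta+7\kappa^{-2}(\Delta_k-\Delta_{k+1}),
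$$

and $J\delta\le\epsilon/4$. Moreover, $\frac12\mu_J\|u-z_J\|^2\le\Phi(z_J)-\Phi(u)\le LD^\beta$. The choice of $J$ then yields

$$
\|u-z_J\|^2\le8\Lambda\,2^{-J}D^2\le(8\Lambda)^{-2/\beta}D^2,
$$

which is the bound on the distance. ∎

We can now state the upper bound in (2).

**Theorem 1.** *Let Assumptions 1 to 3 hold with $\mathcal C=\{0\}$. For all $k$,*

$$
\Delta_{k+1}\le\tfrac12\epsilon+7\kappa^{-2}(\Delta_k-\Delta_{k+1}) \tag{7}
$$

*and*

$$
\Delta_k\le\tfrac12\epsilon+(1-\kappa^2/8)^k\Delta_0. \tag{8}
$$

*In particular, Algorithm 1 reaches a global $\epsilon$-minimizer of (1) after at most*

$$
J\,\big\lceil8\kappa^{-2}\ln(2\Lambda)\big\rceil=O\big(\beta^{-1}\kappa^{-2}\log^2\Lambda\big)
$$

*calls.*

*Proof.* With $u$ as in Lemma 2, Assumption 2 gives $\Phi(x_{k+1})\le\Phi(u)+\epsilon/8$, and (7) follows. We rearrange (7) as

$$
\Delta_{k+1}-\tfrac12\epsilon\le\frac7{7+\kappa^2}\big(\Delta_k-\tfrac12\epsilon\big).
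$$

Since $7/(7+\kappa^2)\le1-\kappa^2/8$, induction gives (8). Finally, $\Delta_0\le\Lambda\epsilon$, so the last term of (8) is at most $\epsilon/2$ when $k\ge8\kappa^{-2}\ln(2\Lambda)$. ∎

If $\kappa$ is known and $h$ can be evaluated, (7) is a computable certificate: a sweep that decreases $\Phi$ by at most $\kappa^2\epsilon/14$ ends at a global $\epsilon$-minimizer.

Theorem 1 enforces the criterion of [11] to any tolerance. If $h$ is convex and $\alpha_0>0$, an $\epsilon$-minimizer lies within $\sqrt{2\epsilon/\alpha_0}$ of the proximal point, so the criterion of [16] is enforced as well.

The same stopping test applies to regularizers with jumps.

**Theorem 2.** *Let Assumptions 1 to 3 hold. At most $|\mathcal C|\,\kappa^{-2}(18\ln(2\Lambda)+15)$ sweeps decrease $\Phi$ by more than $\kappa^2\epsilon/14$. Every other sweep ends within distance $(\epsilon/(8L))^{1/\beta}$ of a global $\epsilon$-minimizer of (1).*

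*Proof.* The second claim follows from Lemma 2. For the first, consider a sweep $k$ with $\Delta_k-\Delta_{k+1}>\kappa^2\epsilon/14$, and let $u$ be as in that lemma. By Assumption 2, there is $c\in\mathcal C$ with $|\Phi(x_{k+1})-\Phi(u)-c|\le\epsilon/8$. Therefore

$$
-\tfrac18\epsilon\le\Delta_{k+1}-c\le\tfrac12\epsilon+7\kappa^{-2}(\Delta_k-\Delta_{k+1}). \tag{9}
$$

We count the sweeps associated with a fixed $c$, using that $\{\Delta_k\}$ is nonincreasing.

If $\Delta_{k+1}-c\ge\frac78\epsilon$, then (9) gives $\Delta_k-\Delta_{k+1}\ge\frac3{49}\kappa^2(\Delta_{k+1}-c)$. Hence

$$
\Delta_k-c\ge(1+\kappa^2/17)(\Delta_{k+1}-c).
$$

Because $\Delta_0-c\le\Lambda\epsilon$ and $\ln(1+\kappa^2/17)\ge\kappa^2/18$, this occurs at most $18\kappa^{-2}\ln(2\Lambda)$ times.

Otherwise, $\Delta_{k+1}$ lies in $[c-\frac18\epsilon,\,c+\frac78\epsilon]$. The values $\Delta_{k+1}$ of two such sweeps differ by more than $\kappa^2\epsilon/14$, so there are at most $1+14\kappa^{-2}\le15\kappa^{-2}$ of them. ∎

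In [1], the projection onto the nonconvex $\ell_p$ ball is computed by restarting the method of Yang et al. [22] from several points, and that heuristic can fail. Occasional failures do not invalidate our analysis.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\mathcal C=\{0\}$. Suppose that each call returns a random step $s$ with $m(s)\le0$ and $\mathbb E[\|s\|^2\mid\text{past}]\ge\kappa^2r^2$, where $r$ is the smallest norm of an exact step. Then (8) holds with $\mathbb E\Delta_k$ in place of $\Delta_k$.*

*Proof.* Inequalities (5) and (6) hold for every outcome, with $\delta=0$. By the Cauchy–Schwarz inequality, the conditional expectation of $r^2+4r\|s\|+2\|s\|^2$ is at most $7\kappa^{-2}\mathbb E[\|s\|^2\mid\text{past}]$. Thus Lemma 1 holds in expectation. The other inequalities used to derive (7) hold for every outcome. Hence (7) holds in expectation, and so does (8). ∎

For example, if a descent heuristic returns a $\kappa_s$-admissible step with probability at least $\pi$ at each call, Corollary 1 applies with $\kappa^2=\pi\kappa_s^2$.

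## 4 Sharpness of the complexity bound

Algorithm 1 is not adaptive and only uses queries of the form (4). We now allow a method to choose arbitrary queries adaptively and to output any point. We show that it cannot improve on Theorem 1 by more than a constant factor.

### 4.1 A quadratic with many scales

Let $P$ and $N$ be positive integers, and set

$$
M:=P^2\kappa^{-4},\qquad\lambda_j:=4^{j-1}\quad(j=1,\dots,P).
$$

For $z\in\mathbb R^N$, with the conventions $z_0=1$ and $z_{N+1}=0$, define the chain

$$
\varphi(z):=\tfrac12M^2\sum_{i=0}^N(z_{i+1}-z_i)^2+\tfrac12\|z\|^2.
$$

Its Hessian is $M^2A+I$, where $A:=\operatorname{tridiag}(-1,2,-1)$ satisfies $0\preceq A\preceq4I$. If $z$ is supported on its first $k\ge0$ coordinates, then $\nabla\varphi(z)$ is supported on its first $k+1$. Our regularizer is

$$
h(u):=\sum_{j=1}^P\lambda_j\,\varphi(V_j^Tu), \tag{10}
$$

where $V_j\in\mathbb R^{n\times N}$ and $V:=[V_1\ \cdots\ V_P]$ has orthonormal columns.

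The next lemma measures how much decrease can be obtained by using only $\ell$ new coordinates of a chain.

**Lemma 3.** *Let $\eta>0$, and define $\omega>0$ by $2\cosh\omega=2+\eta$. Let $b\in\mathbb R^N$ be supported on its first $k+1$ coordinates. For $1\le\ell\le N-k$, let $-\xi_\ell$ be the minimum of $b^Ty+\frac12y^T(A+\eta I)y$ over the vectors $y$ supported on their first $k+\ell$ coordinates. Then*

$$
\xi_\ell\ge\tanh(\ell\omega)\,\xi_{N-k}.
$$

*Proof.* Put $q:=k+1$ and $y_0=y_{N+1}=0$. The form $y^T(A+\eta I)y$ is the sum of a positive definite form in $(y_1,\dots,y_q)$, whose matrix we denote by $Q$, and of

$$
\tfrac12\eta y_q^2+\sum_{i=q}^N\big((y_{i+1}-y_i)^2+\eta y_{i+1}^2\big). \tag{11}
$$

Fix $y_q$ and require $y_i=0$ for $i\ge q+\ell$. The minimizer of (11) satisfies $y_{i-1}+y_{i+1}=(2+\eta)y_i$ for $q<i<q+\ell$. Hence

$$
y_{q+i}=y_q\,\frac{\sinh((\ell-i)\omega)}{\sinh(\ell\omega)}\qquad(0\le i\le\ell).
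$$

Summation by parts shows that the minimum of (11) equals

$$
\tfrac12\eta y_q^2+y_q(y_q-y_{q+1})=\sinh(\omega)\coth(\ell\omega)\,y_q^2.
$$

Thus, viewing $b$ as an element of $\mathbb R^q$,

$$
\xi_\ell=\tfrac12b^TQ_\ell^{-1}b,\qquad Q_\ell:=Q+\sinh(\omega)\coth(\ell\omega)\,e_qe_q^T.
$$

Since $\coth\ge1$ on $(0,\infty)$, we have $Q_\ell\preceq\coth(\ell\omega)\,Q_{N-k}$. Inverting this inequality gives the result. ∎

For a query with parameter $\alpha$, the model Hessian on chain $j$ is $\lambda_jM^2(A+\eta_jI)$, where

$$
t_j:=\alpha/\lambda_j,\qquad\eta_j:=(1+t_j)/M^2.
$$

Define $\omega_j>0$ by $2\cosh\omega_j=2+\eta_j$. We will answer the query using

$$
\ell_j:=\left\lceil\frac{\kappa^2\ln(1+2t_j)}{2\omega_j}\right\rceil\ge1
$$

new coordinates of chain $j$. The second logarithm in (2) comes from the fact that the sum of the $\ell_j$ is of order $\kappa^2M$, and not $P\kappa^2M$.

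**Lemma 4.** *For every $\alpha>0$,*

$$
\tanh(\ell_j\omega_j)\ge\frac{\kappa^2\alpha}{\alpha+\lambda_j}\quad(j=1,\dots,P),\qquad\text{and}\qquad\sum_{j=1}^P\ell_j\le14\kappa^2M.
$$

*Proof.* The first claim follows from $\tanh(\frac12\ln(1+2t))=t/(1+t)$ and the concavity of $\tanh$ on $[0,\infty)$. For the second, note that

$$
e^{\omega_j}=1+\tfrac12\eta_j+\sqrt{\eta_j+\eta_j^2/4}\ \ge\ 1+\max(\sqrt{\eta_j},\eta_j).
$$

If $\eta_j\le1$, then $\omega_j\ge\frac12\sqrt{\eta_j}$, and

$$
\ell_j\le1+\kappa^2M\,\frac{\ln(1+2t_j)}{\sqrt{1+t_j}}\le1+2\kappa^2M\min\big(t_j,\,t_j^{-1/4}\big).
$$

Here we used $\ln(1+2t)\le2t$ and $\ln v\le4v^{1/4}/e$.

If $\eta_j>1$, then $\omega_j\ge\max(\frac12,\ln\eta_j)$ and $1+2t_j\le2\eta_jM^2$. Hence $\ell_j\le\frac32+\ln(2M^2)\le4\sqrt M$.

The $t_j$ form a geometric progression of ratio $1/4$, so

$$
\sum_j\min\big(t_j,t_j^{-1/4}\big)\le\tfrac43+\big(1-2^{-1/2}\big)^{-1}<5.
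$$

Altogether, $\sum_j\ell_j\le10\kappa^2M+4P\sqrt M=14\kappa^2M$. ∎

### 4.2 Deterministic methods

In the remainder of this section, $x_0=g_0=0$ and $\alpha_0=1$, so that (1) asks for $\operatorname{prox}_h(0)$.

**Theorem 3.** *Let $\kappa\in(0,1]$ and $\Lambda\ge(e/\kappa)^{64}$. There are $n$, $L$, $D$ and $\epsilon$ with $LD/\epsilon=\Lambda$ that have the following property. Consider any deterministic method that makes at most*

$$
\left(\frac{\ln\Lambda}{128\,\kappa}\right)^2
$$

*calls, each of which returns $h(x)$ and $\nabla h(x)$ in addition to a step. There are a convex quadratic $h$, for which Assumptions 1 and 2 hold with $\beta=1$ and $\mathcal C=\{0\}$, and $\kappa$-admissible answers such that the output is not an $\epsilon$-minimizer of (1).*

*Proof.* **Parameters.** Let $P:=\lfloor(\ln\Lambda)/64\rfloor$. Then

$$
P\ge\max\big(1,\ \ln(1/\kappa),\ (\ln\Lambda)/128\big),
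$$

and the method makes at most $T:=\lfloor P^2/\kappa^2\rfloor$ calls. Take $h$ as in (10), with

$$
N:=2\lceil14\kappa^2MT\rceil+2,\qquad n:=PN+3T+1,\qquad\Gamma:=4^PM^2.
$$

For every $V$, we have $I\preceq\nabla^2\Phi\preceq2\Gamma I$ and $0\le\Phi^*\le\Phi(0)\le\Gamma/6$. Let $u^*$ be the minimizer of $\Phi$. On the convex set $\mathcal L$, it follows that $\|u-u^*\|^2\le\Gamma/3$ and $\|\nabla\Phi(u)\|^2\le4\Gamma\cdot\Gamma/6$. We may therefore take $D:=2\sqrt\Gamma$ and $L:=\Gamma$. Then

$$
LD=2\cdot8^PP^6\kappa^{-12}\le e^{17P},\qquad\epsilon:=LD/\Lambda\le e^{-47P}.
$$

**Answers.** We choose the columns of $V$ during the run. Before a call, the first $k_j$ columns of $V_j$ have been fixed, and initially $k_j=0$. Whenever a column is fixed, it is chosen orthogonal to all earlier columns, to all vectors $x$ and $g$ submitted so far, and to all earlier vectors $w$ defined below. The value of $n$ leaves room for these choices.

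Consider a query $(x,g,\alpha)$. However $V$ is completed under this rule, $V_j^Tx$ and $V_j^Tg$ are already determined and are supported on their first $k_j$ coordinates. Hence

$$
b_j:=V_j^Tg+\lambda_j\nabla\varphi(V_j^Tx)
$$

is determined and is supported on its first $k_j+1$ coordinates. The vector $g_\perp:=g-VV^Tg$ is determined too. Writing $s=\sum_jV_jy_j+s_\perp$ with $V^Ts_\perp=0$, we have

$$
m(s)=\sum_j\Big(b_j^Ty_j+\tfrac12\lambda_jM^2\,y_j^T(A+\eta_jI)y_j\Big)+g_\perp^Ts_\perp+\tfrac12\alpha\|s_\perp\|^2.
$$

Let $y_j^*$ minimize the $j$th term of the sum. The exact step satisfies

$$
\|s^*\|^2=\sum_j\|y_j^*\|^2+\|g_\perp\|^2/\alpha^2.
$$

The minimum of the $j$th term is at most $-\frac12(\alpha+\lambda_j)\|y_j^*\|^2$. Let $\widehat y_j$ minimize that term over the vectors supported on their first $k_j+\ell_j$ coordinates. By Lemmas 3 and 4,

$$
b_j^T\widehat y_j+\tfrac12\lambda_jM^2\,\widehat y_j^{\,T}(A+\eta_jI)\widehat y_j\le-\tfrac12\kappa^2\alpha\|y_j^*\|^2. \tag{12}
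$$

Fix $\ell_j$ further columns of each $V_j$. Then choose $w$ orthogonal to $g$ and to all fixed columns, with $\|w\|^2=\kappa^2\sum_j\|y_j^*\|^2$, and return

$$
s:=\sum_jV_j\widehat y_j-g_\perp/\alpha+w.
$$

By (12), $m(s)\le-\|g_\perp\|^2/(2\alpha)\le0$. In addition,

$$
\|s\|^2\ge\|g_\perp\|^2/\alpha^2+\|w\|^2\ge\kappa^2\|s^*\|^2.
$$

Thus $s$ is $\kappa$-admissible for the final $h$. Because $\ell_j\ge1$, the values $h(x)$ and $\nabla h(x)$ are also determined by the fixed columns. Lemma 4 shows that $\sum_jk_j\le14\kappa^2MT\le N/2-1$ throughout, so no chain runs out of columns.

**Output.** When the method outputs $\widehat x$, complete $V$ with columns that are also orthogonal to $\widehat x$. Some chain $j$ has

$$
k_j\le14\kappa^2MT/P\le14MP.
$$

With $i:=k_j+1\le N/2$, we have $(V_j^T\widehat x)_i=0$.

On the other hand, $z^*:=V_j^Tu^*$ minimizes $\lambda_j\varphi(z)+\frac12\|z\|^2$. Define $\bar\omega>0$ by $2\cosh\bar\omega=2+(1+\lambda_j^{-1})/M^2$, so that $\bar\omega\le\sqrt2/M$. Then

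$$
z_i^*=\frac{\sinh((N+1-i)\bar\omega)}{\sinh((N+1)\bar\omega)}\ \ge\ \frac{N+1-i}{N+1}\,e^{-i\bar\omega}\ \ge\ \tfrac12e^{-\sqrt2(14P+1)}\ \ge\ \zeta:=e^{-22P}, \tag{13}
$$

where the first inequality uses the concavity of $v\mapsto1-e^{-v}$. By strong convexity,

$$
\Phi(\widehat x)-\Phi^*\ge\tfrac12\|\widehat x-u^*\|^2\ge\tfrac12\zeta^2>\epsilon.\qquad∎
$$

### 4.3 Randomized methods

A randomized query may have a small component along the undisclosed columns. We add to $h$ large decoy subspaces whose contribution to the model dominates that component.

**Theorem 4.** *Let $\kappa\in(0,\frac12]$ and $\Lambda\ge(e/\kappa)^{64}$. There are $n$, $L$, $D$ and $\epsilon$ with $LD/\epsilon=\Lambda$ that have the following property. Consider any randomized method that makes at most $(\ln\Lambda)^2/(256\kappa)^2$ calls, each of which returns only a step. There are a convex quadratic $h$, for which Assumptions 1 and 2 hold with $\beta=1$ and $\mathcal C=\{0\}$, and a rule for giving $\kappa$-admissible answers such that, with probability at least $\frac12$, the output is not an $\epsilon$-minimizer of (1).*

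*Proof.* Use the parameters of the previous proof, except for $n$, with $2\kappa$ in place of $\kappa$. Split the columns of a Haar-distributed orthogonal matrix into $V$ and bases of subspaces $\mathcal N_t$ and $\mathcal P_t$, both of dimension $n_t\ge2$, for $t=1,\dots,T+1$. Add $\frac12\sum_t\|\Pi_{\mathcal P_t}u\|^2$ to (10). This does not change $u^*$, and $L$ and $D$ remain valid. The nonzero eigenvalues of $B:=\nabla^2h$ lie in $[1,2\Gamma]$.

We may assume that the method makes exactly $T$ calls. At call $t$, we disclose the bases of $\mathcal N_t$ and $\mathcal P_t$, and $\ell_j$ further columns of each $V_j$. The answer constructed below depends only on the query and on disclosed columns. Conditionally on the past, the undisclosed columns therefore form a uniformly random orthonormal basis of the complement of the disclosed ones.

Let $x'$ and $g'$ be the projections of $x$ and $g$ on that complement just before call $t$. Write the complement as the orthogonal sum $\mathcal N_t\oplus\mathcal P_t\oplus\mathcal R$, and set $\tau:=\min(1/(40\Gamma),\,\zeta/(2D))$. As $n_t\to\infty$, the fractions of the squared norm of a fixed vector that fall in the three subspaces tend in probability to $\frac12$, $\frac12$ and $0$. Choosing $n_{T+1},\dots,n_1$ in that order, we can ensure that

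$$
\begin{gathered}
\|\Pi_{\mathcal N_t}g'\|\ge\tfrac12\|g'\|,\qquad\|\Pi_{\mathcal P_t}(x'+g')\|\ge\tfrac12\|x'+g'\|,\\
\|\Pi_{\mathcal R}x'\|\le\tau\|x'\|,\qquad\|\Pi_{\mathcal R}g'\|\le\tau\|g'\|
\end{gathered} \tag{14}
$$

fails with probability at most $1/(2T+2)$ for each $t$. Here the output $\widehat x$ is treated as query $T+1$, with $g=0$.

Let $\widetilde m$ be the model of the query $(x-\Pi_{\mathcal R}x,\ g-\Pi_{\mathcal R}g,\ \alpha)$, and let $\widetilde s^{\,*}$ be its exact step. Let $\widetilde s$ minimize $\widetilde m$ over the span of the columns disclosed up to and including call $t$. With $H:=\alpha I+B$ and $\sigma:=\|\widetilde s\|_H$, we have $\widetilde m(\widetilde s)=-\frac12\sigma^2$. We return $\widetilde s+w$, where $w\in\mathcal N_t$ is orthogonal to $\widetilde s$ and $\|w\|^2=\sigma^2/(2\alpha)$.

We claim that this answer is $\kappa$-admissible when (14) holds. The model $\widetilde m$ separates over the chains and the decoy subspaces, and $\widetilde s$ is exact on the latter. Thus (12), with $2\kappa$ in place of $\kappa$, and (14) give

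$$
\sigma^2\ge4\kappa^2\alpha\|\widetilde s^{\,*}\|^2,\qquad\sigma^2\ge\frac{\|g'\|^2}{4\alpha}+\frac{\|x'+g'\|^2}{4(\alpha+1)}.
$$

In particular, $\|g'\|\le2\sigma\sqrt\alpha$ and $\|x'\|\le4\sigma\sqrt{\alpha+1}$.

The true model is $m(s)=\widetilde m(s)+c^Ts$, where $c:=\Pi_{\mathcal R}g+B\,\Pi_{\mathcal R}x$. Since $H\succeq(\alpha+1)I$ on the range of $B$,

$$
\|c\|_{H^{-1}}\le\frac{\tau\|g'\|}{\sqrt\alpha}+\frac{2\Gamma\tau\|x'\|}{\sqrt{\alpha+1}}\le10\,\Gamma\tau\sigma\le\frac\sigma4.
$$

The gradient $\nabla m(\widetilde s)$ has no component in $\mathcal N_t$, so

$$
m(\widetilde s+w)=\widetilde m(\widetilde s)+c^T\widetilde s+\tfrac12\alpha\|w\|^2\le-\tfrac12\sigma^2+\tfrac14\sigma^2+\tfrac14\sigma^2=0.
$$

The true exact step is $s^*=\widetilde s^{\,*}-H^{-1}c$, and

$$
\kappa\|s^*\|\le\Big(\frac12+\frac\kappa4\Big)\frac\sigma{\sqrt\alpha}\le\|w\|\le\|\widetilde s+w\|.
$$

This proves the claim.

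With probability at least $\frac12$, (14) holds for all $t$. On that event, take $i$ and $j$ as in (13). If $\|\widehat x\|\le D$, then $|(V_j^T\widehat x)_i|\le\zeta/2$, and $\Phi(\widehat x)-\Phi^*\ge\zeta^2/8>\epsilon$. If $\|\widehat x\|>D$, then $\widehat x\notin\mathcal L$, and $\Phi(\widehat x)-\Phi^*>\Phi(0)-\Phi^*\ge\zeta^2/2>\epsilon$.

To obtain a valid rule, replace any answer that is not admissible by the exact step. This changes nothing on the event above. Averaging over the orthogonal matrix yields a fixed $h$ for which the method fails with probability at least $\frac12$. ∎

Theorems 1 and 3 establish (2), and Theorem 4 shows that randomization does not help for $\kappa\le\frac12$.

## 5 Cost of evaluating inexact proximal operators

We now pass from counting calls to running time on a Turing machine. Consider a family of regularizers $h:\mathbb R^n\to[0,\infty)$, each with a binary description of length $\langle h\rangle\ge n$. We assume that, for a fixed $\beta\in(0,1]$,

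$$
|h(u)-h(v)|\le2^{\operatorname{poly}(\langle h\rangle)}\|u-v\|^\beta\qquad\text{for all }u,v,
$$

and that $h$ can be evaluated at rational points to accuracy $\delta$ in polynomial time. In this section, queries are rational, and *polynomial* means polynomial in the length of the input and in the logarithm of the inverse accuracy.

**Theorem 5.** *For such a family, the following are equivalent.*

1. *A global $\epsilon$-minimizer of (3) can be computed in polynomial time.*
2. *For some $\kappa\ge1/\operatorname{poly}(\langle h\rangle)$, a $(\kappa,\delta)$-admissible step can be computed in polynomial time for any given $\delta>0$.*

*Proof.* Assume the first statement. Compute a $\delta/3$-minimizer $s$, and evaluate $m(s)$ to accuracy $\delta/3$. If the computed value is at most $-\delta/3$, then $m(s)\le0$, and $s$ is $(1,\delta)$-admissible. Otherwise $\min m>-\delta$, and the zero step is $(1,\delta)$-admissible.

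Assume the second statement. Minimizing (3) is an instance of (1) with $\alpha_0>0$. Choose $D$ and $L$ for the larger level set $\{u\mid\Phi(u)\le\Phi(x_0)+1\}$. Because $h\ge0$, both can be taken to be integers of polynomial length. Hence $J$ and $K:=\lceil8\kappa^{-2}\ln(2\Lambda)\rceil$ are polynomially bounded. Run $K$ sweeps of Algorithm 1 with

$$
\delta:=\min\big(\kappa^2\epsilon/(36J),\ 1/(JK)\big).
$$

To prevent the length of the iterates from growing, replace each new point $x+s$ by a nearest point $z$ of a fixed dyadic grid. If $\|z-(x+s)\|\le\tau\le1$, then

$$
E(z,2\mu)\le E(x+s,2\mu)+\mu(2D+1)\tau.
$$

A grid with polynomially many bits therefore ensures both $E(z,2\mu)\le E(x+s,2\mu)+\delta$ and $\Phi(z)\le\Phi(x+s)+\delta$.

Each step increases $\Phi$ by at most $\delta$, so all iterates stay in the larger level set. Lemma 1 becomes

$$
E(z,2\mu)\le E(x,\mu)+7\kappa^{-2}\big(\Phi(x)-\Phi(z)\big)+9\kappa^{-2}\delta.
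$$

Since $9\kappa^{-2}\delta\le\epsilon/(4J)$, the proofs of Lemma 2 and Theorem 1 apply on that set, and $x_K$ is an $\epsilon$-minimizer. All $JK$ queries have polynomial length. ∎

The regularizers of [1, Sections 4 and 5] include norms of affine maps. Theorem 5 shows that their treatment cannot be extended efficiently to pseudo-norms. The reduction below is of the type used by Ge et al. [10] and Chen et al. [5].

**Corollary 2.** *Fix a rational $p\in(0,1)$ and any $\kappa\in(0,1]$. Unless P = NP, no polynomial-time procedure returns a $\kappa$-admissible step for every query and every regularizer $h(u)=\|Au-b\|_p^p$ with integer data.*

*Proof.* We use the NP-complete Partition problem [13]. Given positive integers $a_1,\dots,a_n$ with sum $S$, let

$$
h(u):=\sum_{i=1}^n\big(|u_i|^p+|1-u_i|^p\big)+|2a^Tu-S|^p,\qquad\gamma:=\frac{2^{1-p}-1}{4S}.
$$

If the integers can be split into two parts of equal sum, then $h(u)=n$ for some $u\in\{0,1\}^n$.

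Otherwise, we claim that $h\ge n+\gamma$. Each term of the sum is at least $1$. If $u_i$ is at distance at least $1/(4S)$ from $\{0,1\}$, its term is at least $1+\gamma$, by concavity on $[0,1]$ and monotonicity outside. If there is no such $i$, then $|2a^Tu-S|\ge\frac12$. This proves the claim.

For the query $(0,0,\gamma/(2n))$, a $\gamma/4$-minimizer $s$ of (3) satisfies $h(s)\le n+\gamma/2$ in the first case and $h(s)\ge n+\gamma$ in the second. By Theorem 5, the procedure would decide Partition in polynomial time. ∎

## 6 Discussion

A single admissible step is much weaker than an exact one, as Proposition 1 shows. A procedure that supplies admissible steps for all base points and step lengths, however, is equivalent to a global solver for the proximal problem, and (2) is the price of the conversion. The upper bound holds for nonconvex regularizers and the lower bound for convex quadratics, so convexity does not change the order of that price.

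These results do not contradict the convergence theory of [1]. They identify the regularizers for which its assumption can be guaranteed efficiently on every query. For a family with an NP-hard proximal problem, any polynomial-time implementation must violate the assumption on some queries, unless P = NP. Methods for such families need a local condition, such as those of [4, 6], or further structure in the queries.

The bounds are worst-case statements, and we have not optimized their constants. With values as small as $\kappa_s=10^{-7}$, which perform well in [1], Theorem 1 gives no useful practical guarantee. Because Algorithm 1 does not use $\kappa$, its rate is governed by the fraction that the steps actually achieve, and not by the nominal one.

Several questions remain. The lower bounds use a dimension that grows with $1/\kappa$ and $\Lambda$, and we do not know the complexity in fixed dimension. Theorem 4 does not grant access to values or gradients of $h$. Finally, we do not know whether the factor $|\mathcal C|$ in Theorem 2 is necessary.

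## References

1. N. Allaire, S. Le Digabel, and D. Orban. An inexact modified quasi-Newton method for nonsmooth regularized optimization. arXiv:2512.14507, 2025.
2. Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.
3. L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
4. F. Atenas and M. Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.
5. X. Chen, D. Ge, Z. Wang, and Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. *Math. Program.*, 143, 2014.
6. S. vom Dahl, A. De Marchi, and C. Kanzow. Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization. arXiv:2605.11627, 2026.
7. D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *J. Mach. Learn. Res.*, 22, 2021.
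8. V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.
9. D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
10. D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Math. Program.*, 129, 2011.
11. B. Gu, D. Wang, Z. Huo, and H. Huang. Inexact proximal gradient methods for non-convex and non-smooth optimization. In *AAAI*, 2018.
12. G. Lauga and S. Vaiter. Characterizations of inexact proximal operators. arXiv:2602.02022, 2026.
13. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.
14. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
16. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976.
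17. S. Salzo and S. Villa. Inexact and accelerated proximal point algorithms. *J. Convex Anal.*, 19, 2012.
18. M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *NIPS*, 2011.
19. A. S. Schulz and R. Weismantel. The complexity of generic primal algorithms for solving general integer programs. *Math. Oper. Res.*, 27, 2002.
20. A. S. Schulz, R. Weismantel, and G. M. Ziegler. 0/1-integer programming: Optimization and augmentation are equivalent. In *ESA*, 1995.
21. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.
22. X. Yang, J. Wang, and H. Wang. Towards an efficient approach for the nonconvex $\ell_p$ ball projection: Algorithm and analysis. *J. Mach. Learn. Res.*, 23, 2022.
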